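\documentclass[11pt]{article}
\usepackage{fullpage, amsmath, amssymb, amsthm}
\usepackage{times}
\usepackage{tikz}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\para}[1]{\smallskip \noindent {\bf #1.}}
\newcommand{\bal}{\mathrm{balance}}
\newcommand{\CC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Fairlets Through Vertex Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We revisit $k$-center clustering of red and blue points, where no
  color may outnumber the other by more than a factor $t$ in any
  cluster.  Chierichetti, Kumar, Lattanzi, and Vassilvitskii obtained
  a $4$-approximation for every integer $t \geq 1$, by using minimum
  cost flow to split the input into small fair sets, called
  \emph{fairlets}, and then clustering their centers.

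  We give a simpler proof of this theorem.  The fairlet centers can be
  named in advance: they are a minimum vertex cover of the graph of
  nearby red--blue pairs.  The other points are then handed out by an
  ordinary bipartite matching.  The proof is self-contained, and its
  only tools are augmenting paths and farthest-first traversal.
\end{abstract}

\section{Introduction}

When clusters are used to make decisions about people, it is natural
to ask that each protected group be well represented in each of them.
\citet{CKLV} formalized this for two groups, red and blue, by bounding
the ratio of the colors in every cluster.  Their main theorem
(Theorem~13 in the arXiv version) says that for every integer bound
$t \geq 1$, the resulting $k$-center problem can be approximated
within a factor of $4$ by first finding fairlets and then clustering
them.  A fairlet here is a star: a center, together with between $1$
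and $t$ points of the other color.

Nearly all of the work lies in finding the fairlets.  The obstacle is
that we do not know which points should be centers.  Red may be scarce
in one region and blue in another, so neither color class will do; see
Figure~\ref{fig:example}.  Earlier constructions therefore search for
the \emph{edges} of the stars.  They compute a subgraph with all
degrees between $1$ and $t$, argue that a minimal such subgraph is a
forest of stars, and read off the centers at the end.

We choose the centers first.  Join each red point to the blue points
near it, so that every optimal cluster becomes a complete bipartite
graph.  A vertex cover must contain one whole side of a complete
bipartite graph.  By fairness, that side has room for the rest of the
cluster, \emph{whichever side it is}.  Hence any vertex cover has room
for all the points outside it.  If the cover is minimum, K\H{o}nig's
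theorem also gives each of its points a partner, so no center is left
alone.

\begin{figure}
\centering
\begin{tikzpicture}[scale=1.15,
  rp/.style={circle,draw,fill=red!30,minimum size=6mm,inner sep=0pt},
  bp/.style={rectangle,draw,fill=blue!25,minimum size=5.5mm,inner sep=0pt}]
\node[bp] (u) at (0,0) {$u$};
\node[rp] (v) at (1.5,0) {$v$};
\node[rp] (a) at (-1.2,0.7) {};
\node[rp] (b) at (-1.2,-0.7) {};
\node[bp] (c) at (2.7,0.7) {};
\node[bp] (e) at (2.7,-0.7) {};
\draw[line width=2pt] (a)--(u) (v)--(c);
\draw (b)--(u) (u)--(v) (v)--(e);
\draw[dashed] (0.75,-1)--(0.75,1);
\end{tikzpicture}
\caption{\small An instance with $t=2$; circles are red and squares
  are blue.  The minimum vertex cover $\{u,v\}$ provides the centers.
  A maximum matching (bold) gives each center one partner, and the
  remaining points use the spare capacity.  The dashed line separates
  the two fairlets.}
\label{fig:example}
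\end{figure}

\para{Our contributions}
We prove the theorem of \citet{CKLV} in full, keeping their two-phase
algorithm and replacing the routine that finds the fairlets.  In
particular:
\begin{itemize}
\item[(i)] The fairlets come from two runs of unweighted bipartite
  matching.  There is no flow network, and there are no edge costs or
  degree lower bounds to enforce.
\item[(ii)] The analysis of this routine is one observation
  (Lemma~\ref{lem:cover}).  We neither decompose the optimal
  clustering into fairlets nor prune a subgraph into stars.
\item[(iii)] The same observation shows that there are at least $k$
  fairlets.  The output therefore meets the original definition
  literally: it has exactly $k$ nonempty clusters, each containing its
  own center.
\end{itemize}
The approximation factor is not new.  We do not treat the other
results of \citet{CKLV}, which concern $k$-median, hardness, and a
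better factor for $t=1$.

\para{Related work}
The shortest earlier construction of fairlets that we know of is the
one in \citet{BBC}, stated there for the sum-of-radii objective.  It
replaces the flow network of \citet{CKLV} by a call to a minimum cost
degree-constrained subgraph algorithm \citep{Gabow}.  To derive the
$4$-approximation along these lines, one cuts the optimal clusters
into stars to show feasibility, solves a problem with upper and lower
degree bounds, and proves that the solution consists of stars.  To get
exactly $k$ clusters, one must also count the stars.  Our proof needs
only the textbook matching algorithm as a solver, its sets are stars
by definition, and feasibility and the count come from a single lemma.

When the ratio in each cluster must be exactly $1:t$, the points of
the minority color can serve as centers and a capacitated matching
suffices; see \citet{AFHKSS}, who build on \citet{CKLV} and
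\citet{RS}.  Our argument extends this easy case to the two-sided
constraint.  The second phase is not new either: it is the algorithm
of \citet{Gonzalez} run on the fairlet centers, with the analysis that
appears, for example, in \citet{AFHKSS}.  Trying all distance
thresholds is the method of \citet{HS}.

Partitions of graphs into small stars are a classical topic
\citep{LasVergnas, AK, HK}.  Star centers have been read off from the
structure of maximum matchings before, for instance in work on
matching covers \citep{WSY}.  We are not aware of an earlier use of a
minimum vertex cover as the set of fairlet centers.  For more colors
and other objectives, see \citet{Bercea} and \citet{Vakilian}.

\section{Preliminaries}

Let $(X,d)$ be a metric space on $n$ points, partitioned into a red
set $R$ and a blue set $B$.  We write $[m] = \{1,\ldots,m\}$.  A
\emph{$k$-clustering} $\CC$ is a partition of $X$ into $k$ nonempty
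sets, and its \emph{cost} is
$$
\phi(\CC) = \max_{C \in \CC} \, \min_{c \in C} \, \max_{x \in C} d(x,c).
$$
The \emph{diameter} of $\CC$ is the largest distance between two
points of the same cluster.  By the triangle inequality, it is at most
$2\phi(\CC)$.

\paragraph{Balance and fairlets.}
Fix an integer $t \geq 1$.

\begin{definition}[Fair clustering]
  A nonempty set $C \subseteq X$ is \emph{fair}, or has \emph{balance}
  at least $1/t$, if
  $$
  |C \cap R| \leq t\,|C \cap B| \quad\mbox{and}\quad
  |C \cap B| \leq t\,|C \cap R|.
  $$
  A clustering is fair if all of its clusters are.  The
  \emph{$(1/t,k)$-fair center} problem asks for a fair $k$-clustering
  of minimum cost.
\end{definition}

A fair set contains both colors, and a disjoint union of fair sets is
fair.  All values $t \geq n$ define the same fair sets, so we assume
$t \leq n$.

\begin{definition}[Fairlets]
  A \emph{fairlet} consists of a point, called its \emph{center}, and
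  between $1$ and $t$ points of the other color.  A \emph{fairlet
  decomposition} is a partition of $X$ into fairlets.  Its \emph{cost}
  is the largest distance from a point to the center of its fairlet.
\end{definition}

Every fairlet is fair and has at most $t+1$ points, so these are
$(1,t)$-fairlets in the terminology of \citet{CKLV}.

\paragraph{Matchings and covers.}
A \emph{vertex cover} of a graph is a set of vertices that meets every
edge.  We use the theorem of \citet{Konig} in its usual algorithmic
form, and recall the textbook proof for completeness.

\begin{lemma}[K\H{o}nig]
\label{lem:konig}
  Given a matching in a bipartite graph, one can find in polynomial
  time a maximum matching $M$ in which all initially matched vertices
  are still matched, and a vertex cover $H$ that consists of exactly
  one endpoint of each edge of $M$.
\end{lemma}
\begin{proof}
  Let $U$ and $W$ be the two sides.  Direct the edges of the current
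  matching $M$ toward $U$ and all other edges toward $W$.  Let $Z$ be
  the set of vertices reachable from the unmatched vertices of $U$.
  If $Z$ contains an unmatched vertex of $W$, exchange matching and
  non-matching edges along a path that reaches it, and start over.
  This enlarges $M$ and keeps matched vertices matched.

  Otherwise, let $H = (U \setminus Z) \cup (W \cap Z)$; it contains no
  unmatched vertex.  An edge of $M$ has both or neither of its
  endpoints in $Z$, hence exactly one in $H$.  Every other edge meets
  $H$ because no arc leaves $Z$.  Finally, no matching has more than
  $|H| = |M|$ edges.
\end{proof}

\section{From fairlets to fair clusters}

We begin with the standard second phase, which reduces the problem to
finding sufficiently many fairlets of small cost.

\begin{lemma}[Reduction]
\label{lem:reduction}
  Suppose that $X$ has a $k$-clustering of diameter at most $D$.
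  Given a fairlet decomposition of cost at most $D$ with at least $k$
  fairlets, one can find a fair $k$-clustering of cost at most $2D$,
  in polynomial time and without knowing $D$.
\end{lemma}
\begin{proof}
  Let $H$ be the set of fairlet centers.  Choose distinct points
  $c_1,\ldots,c_k \in H$, the first arbitrarily and each later one as
  far as possible from the set already chosen.  Every $h \in H$ is
  within distance $D$ of some $c_i$.  Otherwise, since $h$ was a
  candidate at every step, the $k+1$ points $c_1,\ldots,c_k,h$ would
  be pairwise more than $D$ apart, although two of them share a
  cluster of diameter at most $D$.

  Assign the fairlet of $c_i$ to $c_i$, and every other fairlet to the
  $c_i$ nearest to its center.  Each of the $k$ resulting clusters is
  a union of fairlets, and so is fair.  It contains its $c_i$, and all
  of its points are within distance $D + D$ of $c_i$.
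\end{proof}

\section{Algorithms}

It remains to find the fairlets.  For $\tau \geq 0$, let $G_\tau$ be
the bipartite graph on $X$ that joins a red and a blue point whenever
their distance is at most $\tau$.

\subsection{Fairlet centers: vertex covers}

The next lemma is the only place where we use the fairness of the
optimal solution.

\begin{lemma}[Cover]
\label{lem:cover}
  Suppose that $X$ has a fair $k$-clustering of diameter at most
  $\tau$, and let $H$ be any vertex cover of $G_\tau$.  Then $|H| \geq
  k$, and the points of $X \setminus H$ can be assigned to neighbors
  in $H$ so that each point of $H$ receives at most $t$ of them.
\end{lemma}
\begin{proof}
  Let $C$ be one of the $k$ clusters.  Every red--blue pair in $C$ is
  an edge, so $H$ contains all of $C \cap B$ or all of $C \cap R$; by
  symmetry, assume the former.  Since $C \cap B$ is nonempty, $H$
  meets $C$.  The points of $C \setminus H$ are red, so there are at
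  most $t\,|C \cap B|$ of them, and each is adjacent to all of $C \cap
  B$.  Distribute them over $C \cap B$, at most $t$ to a point.  Doing
  this in every cluster proves both claims.
\end{proof}

\subsection{Fair $k$-center: two matchings}

Given $\tau$, the algorithm applies Lemma~\ref{lem:konig} twice.
\begin{itemize}
\item[(i)] \emph{Choose the centers.}  Starting from the empty
  matching in $G_\tau$, find a matching $M$ and a vertex cover $H$
  that consists of one endpoint of each edge of $M$.
\item[(ii)] \emph{Seat the other points.}  Give each $h \in H$ the $t$
  \emph{seats} $(h,1),\ldots,(h,t)$.  Form the bipartite graph between
  $X \setminus H$ and $H \times [t]$ that joins each point to all
  seats of its neighbors in $G_\tau$.  Match each seat $(h,1)$ to the
  partner of $h$ in $M$, and augment this to a maximum matching $M'$.
\end{itemize}
We say that $\tau$ \emph{succeeds} if $|H| \geq k$ and $M'$ seats
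every point of $X \setminus H$.  In that case, let $Y_h$ consist of
$h$ and the points in its seats.

These sets partition $X$.  The seat $(h,1)$ stays occupied during the
augmentation, so $Y_h$ consists of $h$ and between $1$ and $t$ of its
neighbors in $G_\tau$.  Thus a successful $\tau$ yields a fairlet
decomposition of cost at most $\tau$ with at least $k$ fairlets.

The full algorithm tries the $O(n^2)$ pairwise distances as values of
$\tau$, takes the smallest one that succeeds, and clusters its
fairlets by Lemma~\ref{lem:reduction}.  If none succeeds, it reports
that the instance is infeasible.

\begin{theorem}[\citealp{CKLV}]
\label{thm:main}
  For every positive integer $t$, finding fairlets and clustering them
  as above gives a polynomial-time $4$-approximation for the
  $(1/t,k)$-fair center problem.
\end{theorem}
\begin{proof}
  Suppose that the instance is feasible.  Let $\phi^*$ be the cost of
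  an optimal solution and $D \leq 2\phi^*$ its diameter.  Then $D$ is
  a pairwise distance.  For $\tau = D$, Lemma~\ref{lem:cover} says
  that $|H| \geq k$ and that some matching seats all of $X \setminus
  H$.  The maximum matching $M'$ then does so too, and $D$ succeeds.

  The algorithm therefore finds a decomposition of cost at most $D$
  with at least $k$ fairlets.  Lemma~\ref{lem:reduction} turns it into
  a fair $k$-clustering of cost at most $2D \leq 4\phi^*$.  As $t \leq
  n$, all graphs involved have size polynomial in $n$.
\end{proof}

Some later papers allow \emph{at most} $k$ clusters.  The theorem
covers that version as well: run the algorithm for every $k' \in [k]$
and keep the cheapest output.

\section{Conclusions}

We have shown that a minimum vertex cover of the threshold graph can
serve as the set of fairlet centers, after which the $4$-approximation
for fair $k$-center is a matter of bipartite matching.  For a given
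threshold, the centers do not depend on $t$, which only sets the
number of seats.  In particular, the proof applies unchanged to
constraints $|C \cap R| \leq t_1 |C \cap B|$ and $|C \cap B| \leq t_2
|C \cap R|$ with positive integers $t_1, t_2$: give $t_1$ seats to
each blue center and $t_2$ to each red one.  The argument does rely on
having two colors and integer bounds, and it would be interesting to
find an equally direct choice of centers without these assumptions.

\end{document}
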